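\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rx}{R_{\max}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\Tr}{\operatorname{tr}}

\title{\bf One-Shot Federated TD Learning in Heterogeneous Environments with
Average Rewards: Optimal Personalization without Tuning}
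\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated reinforcement learning lets $N$ agents pool their experience to
evaluate a policy faster. Naskar et al.\ showed that, with average rewards and
heterogeneous environments, a model-independent stepsize gives a mean-squared
error of $O(1/(NT)+1/T^2)$ after $T$ samples per agent, plus a heterogeneity
gap that never decays. Their method communicates after every sample. We give
a method that communicates once, uses no model parameter, and allows Markovian
data. Its common estimate has the optimal leading constant, and the transient
not divided by $N$ is $\exp(-\Omega(\sqrt T/\ln T))$. Its personalized estimate
removes the gap: an agent whose solution is at an unknown distance $h$ from the
mean solution has error $O(1/(NT)+\min\{h^2,\ln(eN)/T\})$. For deterministic
policies, we prove a matching asymptotic lower bound around every environment.
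In particular, no method with a linear speedup can avoid the logarithm.
\end{abstract}

\section{Introduction}

Federated Learning (FL) allows many devices to fit a model together while their
raw data stay local \cite{mcmahan}. The usefulness of an FL method depends on
how many samples each device needs, how often the devices communicate, and how
much must be known in advance to tune it. It also depends on how the method
copes with heterogeneity, since a model that suits the population may not suit
any one device.

All these questions arise in Reinforcement Learning (RL), already for the basic
task of evaluating a policy in a Markov Decision Process (MDP). The standard
tool for this task is Temporal-Difference (TD) learning with linear function
approximation. For systems that run indefinitely, the natural criterion is the
average reward \cite{tvr,zhang21}, and that is the one studied here.

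For discounted rewards, Wang et al.\ \cite{wang23} proved that federated TD
learning keeps a linear speedup in heterogeneous environments, with stepsizes
tuned to the model. Naskar, Thoppe, Koochakzadeh, and Gupta \cite{source}
treated average rewards and removed the tuning. For $N$ agents with $T$
independent samples each, their main theorem gives
\begin{equation}\label{e:source}
 \bE\|\bar\theta_T-\theta_i^*\|^2
 \le O\Big(\frac1{T^2}\Big)+O\Big(\frac1{NT}\Big)+2H_\theta ,
\end{equation}
where $\theta_i^*$ is agent $i$'s TD solution and $H_\theta$ is a heterogeneity
gap. The follow-up \cite{followup} allows Markovian data, with the first two
terms replaced by $O(T^{-2\beta}\ln^2T)$, $\beta\in(1/2,1)$, and
$O(\ln^2T/(NT))$. Three limitations remain in both results. The gap persists
for all $T$, so an agent may eventually be better off alone. The speedup is
guaranteed only for $N=O(T)$. Finally, $T$ rounds of communication are needed.

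Other works address these limitations separately. For identical discounted
MDPs, one round of averaging is enough \cite{liu,tian24}. Under Markovian
sampling, however, the bound in \cite{tian24} needs a tuned stepsize and still
has an $\tilde O(T^{-2})$ term that does not shrink with $N$. Labbi et al.\
\cite{labbi} obtain convergence to each agent's own solution, with a speedup
when the agents are similar. They use independent samples, communication at
every step, and a stepsize chosen from model parameters and the target accuracy.
Other personalized methods rely on density ratios between agents \cite{affpcl}
or on a shared representation \cite{wang26}. In supervised learning, the tradeoff
between pooling and learning alone is studied in \cite{chen21,duan}, and the
cost of not knowing how the tasks differ in \cite{chakraborty}.

We remove all three limitations together, under both sampling models and
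without tuning. The main ingredient is a local TD method that has the optimal
variance and an \emph{almost negligible bias}. Averaging its outputs
\emph{once} gives a linear speedup for up to $\exp(\Omega(\sqrt T/\ln T))$ agents
(Theorem~\ref{t:common}). A local correction along one direction then
\emph{eliminates the heterogeneity gap} while keeping this speedup for similar
agents (Theorem~\ref{t:personal}). We also show that the resulting bounds are
\emph{optimal}, including their dependence on the environment
(Theorem~\ref{t:lower}). To our knowledge, this is the first determination of
the optimal rate for federated policy evaluation under unknown heterogeneity.

Section~\ref{s:setup} describes the model, and Section~\ref{s:main} gives the
algorithms and theorems. Section~\ref{s:proof} derives the theorems from five
lemmas, which are proved in Section~\ref{s:tech}. Section~\ref{s:concl} lists
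what remains open.

\section{Setup and Problem Formulation}\label{s:setup}

We use the model of \cite{source}. Agent $i\in[N]$ interacts with an MDP
$\cM_i=(\cS,\cA,\cR_i,\cP_i)$ with finite state and action spaces. All agents
follow a policy $\mu$ and share a feature matrix $\Phi\in\bR^{|\cS|\times d}$
with rows $\phi(s)^\top$. Write $\cP_i^\mu$ and $\cR_i^\mu$ for the transition
matrix and reward vector induced by $\mu$, and $\|\cdot\|$ for the Euclidean
and operator norms. Three assumptions are in force throughout.
\begin{itemize}
\item[$\cA_1$] \textbf{Ergodicity}: Each $\cP_i^\mu$ is irreducible and
aperiodic. Its stationary distribution is denoted by $d_i^\mu$.
\item[$\cA_2$] \textbf{Bounded rewards}: $|\cR_i(s,a)|\le\Rx$ for all $i,s,a$.
\item[$\cA_3$] \textbf{Features}: $\|\phi(s)\|\le1$ for all $s$, and $\Phi\theta$
is a constant vector only if $\theta=0$.
\end{itemize}
The normalization in $\cA_3$ is weaker than the condition $\|\Phi\|\le1$ of
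\cite{source}.

Agent $i$ observes $X_t^i=(s_t^i,a_t^i,\hat s_t^i)$ and $\cR_i(s_t^i,a_t^i)$ for
$0\le t<T$, where $a_t^i\sim\mu(\cdot|s_t^i)$ and
$\hat s_t^i\sim\cP_i(\cdot|s_t^i,a_t^i)$. Different agents have independent data.
We allow \emph{Markovian sampling}, where $s_0^i$ is arbitrary and
$s_{t+1}^i=\hat s_t^i$, and \emph{IID sampling}, where each $s_t^i$ is a fresh
draw from $d_i^\mu$. In both cases $(X_t^i)$ is a Markov chain on the support of
its stationary law $\pi_i(s,a,\hat s)=d_i^\mu(s)\mu(a|s)\cP_i(\hat s|s,a)$.
Let $\tau$ be the least positive integer such that, for every $i$, the laws of
$X_\tau^i$ from any two starting points are within $1/e$ in total variation.
Under IID sampling, $\tau=1$.

With expectations taken under $\pi_i$, put
\[
 r_i^*=\bE\,\cR_i(s,a),\quad v_i=\bE\,\phi(s),\quad
 b_i=\bE[\cR_i(s,a)\phi(s)],\quad
 A_i=\bE\big[\phi(s)(\phi(s)-\phi(\hat s))^\top\big].
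\]
Since $s$ and $\hat s$ have the same law under $\pi_i$,
\begin{equation}\label{e:dirichlet}
 2\theta^\top A_i\theta
 =\bE_{\pi_i}\big[\big((\phi(s)-\phi(\hat s))^\top\theta\big)^2\big].
\end{equation}
By $\cA_1$ and $\cA_3$, this is positive for $\theta\ne0$. Agent $i$'s TD solution
$\theta_i^*=A_i^{-1}(b_i-v_ir_i^*)$ is therefore well defined.

The goal is to estimate both $r_i^*$ and $\theta_i^*$. Our results have the same
form for the two, so we write $x_i^*$ for either one and call it the
\emph{target}. We seek a \emph{common} estimate for all agents, as in
\cite{source}, and a \emph{personalized} estimate for each agent. The algorithms
may use $N$ and $T$, but no parameter of the MDPs.

\section{Proposed Algorithms and Main Results}\label{s:main}

\begin{algorithm}[t]
\caption{BlockTD(0), run by one agent on $n$ consecutive observations}
\label{a:local}
Set $k=\lfloor\sqrt{n/2}\rfloor$, $g=\lceil k/\ln k\rceil$, $p=k-g$, and
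$\theta_0=0$\;
\For{each epoch $j=0,\dots,k-1$}{
 For $m=1,2$: skip $g$ observations, let the next $p$ form the block $\cB_j^m$,
 and let $\hat r_j^m$ be its mean reward\;
 $\displaystyle\theta_{j+1}=\theta_j+\frac1{8p}\sum_{m=1}^2\sum_{t\in\cB_j^m}
 \phi(s_t)\Big[\cR(s_t,a_t)-\hat r_j^{3-m}
 +(\phi(\hat s_t)-\phi(s_t))^\top\theta_j\Big]$\;
}
Return $Y=\frac1p\sum_{j=g}^{k-1}\theta_j$ for the target $\theta^*$, and
$Y=\frac1{2p}\sum_{j=g}^{k-1}(\hat r_j^1+\hat r_j^2)$ for the target $r^*$\;
\end{algorithm}

\begin{algorithm}[t]
\caption{The two one-round federated estimates}\label{a:fed}
\SetKwBlock{Common}{Common$(T)$}{}
\SetKwBlock{Personal}{Personalized$(T)$, at agent $i$}{}
\Common{
 Each agent $i$ runs Algorithm~\ref{a:local} on its first $T$ observations and
 uploads the output $Y^i$\;
 The server broadcasts $\bar x_T=\frac1N\sum_iY^i$\;
}
\Personal{
 Take part in Common$(\lfloor T/2\rfloor)$. Let $u$ be the broadcast and $y=Y^i$\;
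 Set $w=(y-u)/\|y-u\|$, or any fixed unit vector if $y=u$\;
 Set $L=16\lceil\ln(eN)\rceil$, $n=\lfloor T/(2L)\rfloor$, and
 $\eta=(T\ln T)^{-1/2}$\;
 Run Algorithm~\ref{a:local} afresh on each of the next $L$ segments of $n$
 observations. From the $\ell$-th output $y_\ell$, keep
 $q_\ell=\langle w,y_\ell-u\rangle$\;
 Sort these as $q_{(1)}\le\dots\le q_{(L)}$ and set
 $J=[q_{(L/4)}-\eta,\ q_{(3L/4+1)}+\eta]$\;
 Return $\hat x_T^i=u+\hat q\,w$, where $\hat q$ is the point of $J$ closest to $0$\;
}
\end{algorithm}

Algorithm~\ref{a:local} is the local routine, and Algorithm~\ref{a:fed} builds
the two estimates from it. Each estimate needs one exchange of $d+1$ numbers
per agent to cover both targets. An agent uses $O(d)$ operations per observation
and stores $O(d+\ln N)$ numbers, since the update involves only running sums.

Averaging over agents reduces variance but not bias \cite{tian24}, and TD
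iterates driven by Markovian data are biased \cite{huo}. Algorithm~\ref{a:local}
departs from the method of \cite{source} in two ways to suppress this bias.
First, blocks are separated by gaps. These eventually dwarf any mixing time,
yet they waste a vanishing fraction of the data. Second, the rewards in each
block are centered with the mean of the \emph{other} block, so the product
$v_ir_i^*$ is estimated almost without bias. Skipping samples to weaken
dependence is an old device, used with a known mixing time in
\cite{nagaraj,patil}. Iterate averaging is due to Polyak and Ruppert
(see \cite{polyak}), and \cite{patil} combines it with a universal constant
stepsize for TD. Our centering is a one-trajectory form of the double sampling
in \cite{tian26}.

The personalized estimate moves from the common estimate toward the local one,
but only as far as fresh data require. This follows the limited-translation
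principle of \cite{efron}. Forming an interval from order statistics of repeated
estimates is an idea from \cite{hulc}, and choosing a direction on a separate
part of the sample is an idea from \cite{kim}. Together they let us avoid
estimating any covariance.

To state the results, define
\[
 z_i(s,a,\hat s)=[\cR_i(s,a)-r_i^*][\phi(s)-v_i]
 +\phi(s)[\phi(\hat s)-\phi(s)]^\top\theta_i^* .
\]
Let $\psi_i=A_i^{-1}z_i$ for the target $\theta_i^*$, and $\psi_i=\cR_i-r_i^*$ for
the target $r_i^*$. In both cases $\bE_{\pi_i}\psi_i=0$. For the stationary chain,
let
\[
 \Sigma_i=\lim_{n\to\infty}\frac1n
 \operatorname{Cov}\Big(\sum_{t<n}\psi_i(X_t^i)\Big).
\]
Table~\ref{tab} lists the remaining problem-dependent quantities. The symbols
$c,C,C_0,C_1,C_2$ denote positive \emph{absolute} constants, of which $c$ and $C$
may change between occurrences. We write $a\lesssim b$ for $a\le Cb$. An integer
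$n\ge2$ is called \emph{admissible} if $\sqrt n\ge C_0\kappa\ln^2n$, where $C_0$ is
sufficiently large.

\begin{table}[t]
\centering
\caption{Quantities appearing in the bounds. The algorithms use none of them.}
\label{tab}
\begin{tabular}{ll@{\qquad}ll}
\toprule
\multicolumn{2}{l}{\emph{Leading terms}}&\multicolumn{2}{l}{\emph{Transients}}\\
\midrule
$\sigma_i^2$&$\Tr\Sigma_i$&
$\lambda$&$\min_i\lambda_{\min}\big((A_i+A_i^\top)/2\big)\in(0,2]$\\
$\nu_i^2$&$\|\Sigma_i\|$&$G$&$\Rx+\max_i\|\theta_i^*\|$\\
$\bar\sigma^2$&$\frac1N\sum_j\sigma_j^2$&
$\kappa,\ D$&$\tau+1/\lambda,\quad G\tau\lambda^{-3/2}$\\
$h_i$&$\big\|x_i^*-\frac1N\sum_jx_j^*\big\|$&
$\varepsilon_n$&$\exp\big(-\sqrt n/(32\kappa\ln n)\big)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Common estimate]\label{t:common}
For either target, either sampling model, every admissible $T$, and all $N\ge1$
and $i\in[N]$,
\[
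 \bE\|\bar x_T-x_i^*\|^2\le
 \Big(1+\frac C{\ln T}\Big)\frac{\bar\sigma^2}{NT}
 +\frac{CD^2\ln T}{NT^{3/2}}+(h_i+G\varepsilon_T)^2 .
\]
\end{theorem}

\begin{theorem}[Personalized estimate]\label{t:personal}
Let $T\ge2$ satisfy $\sqrt T\ge C_2(\kappa+D^2)\ln^{3/2}(eN)\ln^2T$. For either
target, either sampling model, and all $i\in[N]$,
\[
 \bE\|\hat x_T^i-x_i^*\|^2\le C\min\bigg\{
 h_i^2+\frac{\bar\sigma^2+\nu_i^2+1/\ln T}{NT},\
 \frac{\sigma_i^2+\nu_i^2\ln N+1/\ln T}{T}\bigg\}.
\]
\end{theorem}

For the lower bound, take $N\ge2$, a deterministic policy, and Markovian sampling
from a fixed state. Fix any MDP $\cM=(\cS,\cA,\cR,\cP)$ that satisfies
$\cA_1$--$\cA_3$. Let $x^*,\Sigma,\sigma^2,\nu^2$ be its quantities, and suppose
$\sigma>0$. For $\alpha\ge0$, let $\cC_T(\alpha)$ consist of all
$(\cM_1,\dots,\cM_N)$ such that, for all $i$ and $j$,
\[
 \cR_i=\cR,\qquad |\cP_i-\cP|\le T^{-1/3}\cP\ \text{ entrywise},\qquad
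 \|x_i^*-x_j^*\|^2\le\alpha/T .
\]
An estimator $\tilde x_T$ may be any function of all $NT$ observations, and it may
depend on $\cM$ and $\alpha$. Define its normalized risk for agent $1$ by
\[
 \Risk(\alpha)=\liminf_{T\to\infty}\ T\sup_{\cC_T(\alpha)}
 \bE\|\tilde x_T-x_1^*\|^2 .
\]

\begin{theorem}[Lower bounds]\label{t:lower}
The following hold for every $\alpha\ge0$.
\begin{itemize}
\item[(i)] Every estimator has
$\Risk(\alpha)\ge\max\{\sigma^2/N,\ \min\{\alpha,\sigma^2\}/21\}$.
\item[(ii)] Suppose an estimator has speedup $S\ge1$ at $\cM$, meaning that
$\limsup_TT\,\bE\|\tilde x_T-x^*\|^2\le\sigma^2/S$ when all agents have the MDP
$\cM$. Then $\Risk(\alpha)\ge c\min\{\alpha,\ \sigma^2+\nu^2\ln S\}$.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with \cite{source,followup}]
Our theorems need no bound on the heterogeneity. When the bound assumed in
\cite{source} holds, $h_i^2$ is at most the gap given there
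(Lemma~\ref{l:gap}). Theorem~\ref{t:common} thus replaces the $T^{-2}$ term in
\eqref{e:source} by $O(\varepsilon_T^2)$, removes the $\ln^2T$ factor from the
leading term of \cite{followup}, and uses one round instead of $T$. Because the
mean of the $x_j^*$ minimizes $\sum_j\|x-x_j^*\|^2$, no common estimate has a
smaller limiting error on average over agents. Theorem~\ref{t:personal} replaces
that limiting error by $O(\min\{h_i^2,\ln(eN)/T\})$.
\end{remark}

\begin{remark}[Constants]
We have $\sigma_i^2\lesssim\tau G^2/\lambda^2$, and all our constants and
thresholds on $T$ are polynomial in $\tau$, $G$, $1/\lambda$, and $\ln N$. The
bound \eqref{e:source} holds for all $T$, and its stability margin refers to the
averaged matrix $\frac1N\sum_iA_i$. However, its coefficient of $1/(NT)$ is at
least exponential in the inverse of that margin \cite[Table~I]{source}.
\end{remark}

\begin{remark}[Optimality]
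On $\cC_T(\alpha)$, we have $h_1^2\le\alpha/T$, the quantities $\kappa$ and $D$
stay bounded, and $\Sigma_i\to\Sigma$ uniformly by continuity. The common estimate
therefore attains $\Risk(0)=\sigma^2/N$, the exact constant in (i). For all
$\alpha$ simultaneously, the personalized estimate attains
\[
 \Risk(\alpha)\lesssim\sigma^2/N+\min\{\alpha,\ \sigma^2+\nu^2\ln N\}.
\]
By Theorem~\ref{t:lower}, no estimator with a speedup of even $\sqrt N$ improves
this by more than an absolute factor. If $\alpha$ and $\sigma$ were known, choosing
between $\bar x_T$ and $Y^1$ would give $\min\{\alpha+\sigma^2/N,\sigma^2\}$. So
$\nu^2\ln N$ is the price of not knowing the heterogeneity. Logarithmic prices of
this kind go back to \cite{bickel,brown}, and local lower bounds for single-agent
Markovian linear stochastic approximation appear in \cite{mou}.
\end{remark}

\section{Proofs of Main Results}\label{s:proof}

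Our first lemma serves only for the comparison with \cite{source}, and it follows
the perturbation argument given there. Its last claim is a standard bound of the
type in \cite{mitrophanov}.

\begin{lemma}\label{l:gap}
Suppose, as in \cite{source}, that $|\cR_i(s,a)-\cR_j(s,a)|\le\epsilon_r$ and
$|\cP_i(s'|s,a)-\cP_j(s'|s,a)|\le\epsilon_p\cP_i(s'|s,a)$ for all $i,j,a$ and
$s\ne s'$. Let $\Lambda=\max_{i,j}\|d_i^\mu-d_j^\mu\|_1$. Then
$h_i\le\epsilon_r+\Rx\Lambda$ for the target $r_i^*$, and
\[
 h_i\le\max_j\|A_j^{-1}\|\,
 \Big[2\epsilon_r+3\Rx\Lambda+2(\Lambda+\epsilon_p)\|\theta_i^*\|\Big]
\]
for the target $\theta_i^*$. Under Markovian sampling, $\Lambda\le4\tau\epsilon_p$.
\end{lemma}

It is shown in \cite[Section~V]{source} that $\|\theta_i^*\|\le\|A_i^{-1}\|\Rx$ and,
for $\epsilon_p<1$, that
$\Lambda\le\min\{2,(\frac{1+\epsilon_p}{1-\epsilon_p})^{|\cS|}-1\}$. Substituting
these gives $h_i^2\le H_r$ and $h_i^2\le H_\theta$ for the two gaps defined there.

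The next three lemmas concern the output $Y$ of Algorithm~\ref{a:local} for one
agent, whose index we drop. They hold for either target, every admissible $n$,
and \emph{every law of the first observation}. By the Markov property, they also
hold conditionally on any earlier data.

\begin{lemma}[Bias]\label{l:bias}
$\|\bE Y-x^*\|\le G\varepsilon_n$.
\end{lemma}

\begin{lemma}[Mean-square error]\label{l:mse}
For every orthogonal projection $\Pi$,
\[
 \big(\bE\|\Pi(Y-x^*)\|^2\big)^{1/2}\le
 \Big(1+\frac C{\ln n}\Big)\sqrt{\frac{\Tr(\Pi\Sigma)}n}+\frac{CD}{n^{3/4}} .
\]
\end{lemma}

\begin{lemma}[Approximate median]\label{l:median}
If $\eta>0$ and $\eta^2\ge C_1D^2n^{-3/2}\ln n$, then
$\bP(\langle w,Y-x^*\rangle>\eta)\le0.55$ for every unit vector $w$.
\end{lemma}

The last lemma supplies the hard instances. In the setting of
Theorem~\ref{t:lower}, let $\nu^2=\gamma_1^2\ge\dots\ge\gamma_{d'}^2$ be the nonzero
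eigenvalues of $\Sigma$, where $\gamma_m>0$. Let $w_1,\dots,w_{d'}$ be corresponding
orthonormal eigenvectors.

\begin{lemma}\label{l:tilt}
Fix $\rho>0$. For large $T$, there are MDPs $\cM_\vartheta$,
$\vartheta\in[-\rho,\rho]^{d'}$, with $\cM_0=\cM$ and the following properties. All
$o(1)$ terms are uniform in $\vartheta$ as $T\to\infty$.
\begin{itemize}
\item[(a)] The rewards are $\cR$, the kernel $\cP_\vartheta$ is affine in $\vartheta$,
and $|\cP_\vartheta-\cP|\le T^{-1/3}\cP$.
\item[(b)] The target satisfies
$\sqrt T(x_\vartheta^*-x^*)=\sum_m\vartheta_m\gamma_mw_m+o(1)$.
\item[(c)] A trajectory of length $T$ has Fisher information $1+o(1)$ about each
$\vartheta_m$, and its law satisfies
$\mathrm{KL}(\bP_\vartheta\,\|\,\bP_0)\le\|\vartheta\|^2+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:common}]
The $Y^j$ are independent, so
\[
 \bE\|\bar x_T-x_i^*\|^2=\|\bE\bar x_T-x_i^*\|^2
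 +\frac1{N^2}\sum_j\bE\|Y^j-\bE Y^j\|^2 .
\]
By Lemma~\ref{l:bias}, the first term is at most $(h_i+G\varepsilon_T)^2$. The $j$-th
summand is at most $\bE\|Y^j-x_j^*\|^2$. To bound it, apply Lemma~\ref{l:mse} with
$\Pi=I$ and use $(a+b)^2\le(1+1/\ln T)a^2+(1+\ln T)b^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:personal}]
Take $C_2$ large. Then $n\ge T/(4L)$ and $L\le32\ln(eN)$, so the hypothesis on $T$
makes $n$ and $\lfloor T/2\rfloor$ admissible. It also gives
\[
 C_1D^2n^{-3/2}\ln T\le\eta^2,\qquad
 \varepsilon_{\lfloor T/2\rfloor}\le\frac1{NT},\qquad G^2\lesssim D^2\le\sqrt T .
\]
Theorem~\ref{t:common} and Lemma~\ref{l:mse} now yield
\begin{equation}\label{e:uy}
 \bE\|u-x_i^*\|^2\lesssim h_i^2+\frac{\bar\sigma^2}{NT}+\frac{\eta^2}N,\qquad
 \bE\|y-x_i^*\|^2\lesssim\frac{\sigma_i^2}T+\eta^2 .
\end{equation}

Put $q^*=\langle w,x_i^*-u\rangle$ and
$e_\ell=q_\ell-q^*=\langle w,y_\ell-x_i^*\rangle$. Let $\cG_\ell$ be generated by the
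first $\lfloor T/2\rfloor$ observations of all agents and the first $\ell$ segments
of agent $i$. The vector $w$ is $\cG_0$-measurable. Hence Lemma~\ref{l:mse} with
$\Pi=ww^\top$ and Lemma~\ref{l:median} with $\pm w$ give
\begin{equation}\label{e:cond}
 \bE[e_\ell^2\mid\cG_{\ell-1}]\le V:=C\Big(\frac{L\nu_i^2}T+\eta^2\Big),\qquad
 \bP(\pm e_\ell>\eta\mid\cG_{\ell-1})\le0.55 .
\end{equation}
Let $e_-=q_{(L/4)}-q^*$ and $e_+=q_{(3L/4+1)}-q^*$. Each of them has at least $L/4$
of the $e_\ell$ weakly above it and at least $L/4$ weakly below it. Therefore
\begin{equation}\label{e:order}
 \max\{e_-^2,e_+^2\}\le\frac4L\sum_\ell e_\ell^2 .
\end{equation}
If $d_\perp$ is the distance from $x_i^*$ to the line $u+\bR w$, then
\begin{equation}\label{e:pyth}
 \|\hat x_T^i-x_i^*\|^2=d_\perp^2+(\hat q-q^*)^2,\qquad
 \|u-x_i^*\|^2=d_\perp^2+(q^*)^2 .
\end{equation}

\emph{Second term of the minimum.} The line contains $y$, so
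$d_\perp\le\|y-x_i^*\|$. Also, $\hat q-q^*\in[e_--\eta,e_++\eta]$, so \eqref{e:cond}
and \eqref{e:order} give $\bE(\hat q-q^*)^2\le8V+2\eta^2$. The bound follows from
\eqref{e:uy}, \eqref{e:pyth}, and $L\nu_i^2\lesssim\sigma_i^2+\nu_i^2\ln N$.

\emph{First term of the minimum.} Projection onto $J$ is $1$-Lipschitz, so
$|\hat q-q^*|\le|q^*|+\operatorname{dist}(q^*,J)$. Writing $[a]_+=\max\{a,0\}$, we get
from \eqref{e:pyth} that
\begin{equation}\label{e:near}
 \|\hat x_T^i-x_i^*\|^2\le2\|u-x_i^*\|^2+2[e_--\eta]_+^2+2[-e_+-\eta]_+^2 .
\end{equation}
Let $K=\#\{\ell:e_\ell>\eta\}$. If $e_->\eta$, then $K>3L/4$. With \eqref{e:order},
this shows that
\[
 [e_--\eta]_+^2\le2^{-3L/4}\,\frac4L\sum_\ell e_\ell^2\,2^K .
\]
The variable $e_\ell^22^K$ is a product of $L$ nonnegative factors, one for each
segment. By \eqref{e:cond}, the $\ell$-th factor has conditional mean at most $2V$,
and every other factor has conditional mean at most $1.55$. Conditioning
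successively from the last segment to the first gives
$\bE[e_\ell^22^K]\le2V(1.55)^{L}$. Since $1.55\cdot2^{-3/4}<e^{-0.08}$ and
$Le^{-0.08L}\lesssim e^{-L/16}\le1/N$,
\[
 \bE[e_--\eta]_+^2\le8Ve^{-0.08L}\lesssim\frac1N\Big(\frac{\nu_i^2}T+\eta^2\Big).
\]
The same argument applied to $-e_\ell$ bounds the last term of \eqref{e:near}.
Together with \eqref{e:uy}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
(i) We use the van Trees inequality \cite{gill} in the following form. Consider a
smooth family of laws with a common finite support, indexed by a scalar in
$[-\rho,\rho]$, whose Fisher information is at most $I$. Under the squared-cosine
prior on this interval, every estimator of the scalar has Bayes mean-squared error
at least $1/(I+10/\rho^2)$.

Give the first $N'$ agents the MDP $\cM_\vartheta$ and the others $\cM$. Draw the
coordinates of $\vartheta$ independently from the above prior. Put
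$\tilde\vartheta_m=\sqrt T\langle w_m,\tilde x_T-x^*\rangle/\gamma_m$. By
Lemma~\ref{l:tilt}(b),
\[
 \sqrt T\|\tilde x_T-x_\vartheta^*\|\ge
 \Big(\sum_m\gamma_m^2(\tilde\vartheta_m-\vartheta_m)^2\Big)^{1/2}-o(1).
\]
Apply the van Trees inequality to each coordinate, conditionally on the others,
with $I=N'+o(1)$ from Lemma~\ref{l:tilt}(c). As $\sum_m\gamma_m^2=\sigma^2$, we find
that $T$ times the Bayes risk is at least $\sigma^2/(N'+10/\rho^2)-o(1)$.

For $N'=N$, all these instances lie in $\cC_T(0)\subseteq\cC_T(\alpha)$. Letting
$T\to\infty$ and then $\rho\to\infty$ gives $\Risk(\alpha)\ge\sigma^2/N$. For
$\alpha>0$, take $N'=1$ and $\rho^2=\alpha/(2\sigma^2)$. Then
$T\|x_\vartheta^*-x^*\|^2\le\alpha/2+o(1)$, so the instances lie in $\cC_T(\alpha)$
for large $T$. Thus
$\Risk(\alpha)\ge\sigma^2/(1+20\sigma^2/\alpha)\ge\min\{\alpha,\sigma^2\}/21$.

(ii) Let $S'=S\nu^2/\sigma^2$. Since $\ln a\le a$, we have
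$\nu^2\ln S\le\nu^2\ln S'+\sigma^2$. If $\alpha<8\nu^2$ or $\ln S'<16$, the claim
therefore follows from (i). Otherwise, put
\[
 \rho^2=\min\{\alpha/(2\nu^2),\ (\ln S')/4\}\ge4 .
\]
Then $\min\{\alpha,\sigma^2+\nu^2\ln S\}\le2\min\{\alpha,\sigma^2\}+4\rho^2\nu^2$. In
view of (i), it suffices to show that $\Risk(\alpha)\ge\rho^2\nu^2/8$.

Let $\bP$ be the law of the data when all agents have $\cM$. Let $\bP'$ be the law
when agent $1$ instead has $\cM_\vartheta$ with $\vartheta=(\rho,0,\dots,0)$. This
instance lies in $\cC_T(\alpha)$ for large $T$. Consider the event
$E=\{\sqrt T\|\tilde x_T-x^*\|\ge\rho\nu/2\}$. Markov's inequality and the assumed
speedup give $\limsup\bP(E)\le4/(\rho^2S')\le1/S'$. The data-processing inequality
gives $\bP'(E)\ln(1/\bP(E))\le\mathrm{KL}(\bP'\|\bP)+\ln2$. So, by
Lemma~\ref{l:tilt}(c),
\[
 \limsup\bP'(E)\le\frac{\rho^2+\ln2}{\ln S'}\le\frac12 .
\]
Outside $E$, Lemma~\ref{l:tilt}(b) gives
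$\sqrt T\|\tilde x_T-x_\vartheta^*\|\ge\rho\nu/2-o(1)$. Hence
$\Risk(\alpha)\ge\rho^2\nu^2/8$.
\end{proof}

\section{Proofs of Technical Results}\label{s:tech}

\begin{proof}[Proof of Lemma~\ref{l:gap}]
Since $h_i\le\max_j\|x_i^*-x_j^*\|$, it is enough to compare two agents. From
$r_i^*=\sum_sd_i^\mu(s)\cR_i^\mu(s)$ we get $|r_i^*-r_j^*|\le\epsilon_r+\Rx\Lambda$. Put
$f_i=b_i-v_ir_i^*=\sum_sd_i^\mu(s)\phi(s)[\cR_i^\mu(s)-r_i^*]$. Then
\[
 \|f_i-f_j\|\le\epsilon_r+|r_i^*-r_j^*|+2\Rx\Lambda\le2\epsilon_r+3\Rx\Lambda .
\]
Each row of $\cP_i^\mu-\cP_j^\mu$ sums to zero, and its off-diagonal part has
$\ell_1$-norm at most $\epsilon_p$. The whole row thus has $\ell_1$-norm at most
$2\epsilon_p$, which gives $\|A_i-A_j\|\le2\Lambda+2\epsilon_p$. The second bound now
follows from $A_j(\theta_j^*-\theta_i^*)=f_j-f_i+(A_i-A_j)\theta_i^*$.

For the last claim, view distributions as row vectors and write
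$d_j^\mu-d_i^\mu=\sum_{t\ge0}d_j^\mu(\cP_j^\mu-\cP_i^\mu)(\cP_i^\mu)^t$. Under
Markovian sampling, $(\cP_i^\mu)^\tau$ shrinks the $\ell_1$-norm of zero-sum vectors
by a factor $1/e$. Hence
$\Lambda\le2\epsilon_p\sum_te^{-\lfloor t/\tau\rfloor}\le4\tau\epsilon_p$.
\end{proof}

Lemmas~\ref{l:bias}--\ref{l:median} need some preparation. Fix an agent and an
admissible $n$, and put $\delta=e^{1-g/\tau}$. For large $C_0$, admissibility forces
$n$ to be large and gives
\begin{equation}\label{e:sizes}
\begin{gathered}
 \frac{\sqrt n}2\le p\le k\le\sqrt n,\qquad
 \frac1{2p^2}\le\frac{1+C/\ln n}n,\qquad \kappa\le p,\qquad
 g\ge\frac{\sqrt n}{\ln n},\\
 \varepsilon_n\le n^{-5},\qquad
 \max\{\delta,\ e^{-\lambda g/8}\}\le\varepsilon_n^2 .
\end{gathered}
\end{equation}
We use these relations freely to absorb terms containing $\delta$. Note also that
$\|A^{-1}\|\le1/\lambda$, $\|z\|\le4G$, $\|\psi\|\le4G/\lambda$, and
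$\tau G/\lambda\lesssim D$.

Let $\bP^\circ$ and $\bE^\circ$ refer to the model in which the blocks are independent
stationary paths of length $p$. Given all observations before a gap, the block
that follows it is within $\delta$ of a stationary path in total variation.
Coupling one block at a time gives the following fact.
\begin{itemize}
\item[(F1)] Given the observations before their first gap, $q$ consecutive blocks
are within $q\delta$ of $\bP^\circ$ in total variation. So the conditional mean of
a function of these blocks with norm at most $B$ is within $2q\delta B$ of its
$\bE^\circ$-mean.
\end{itemize}
Let $Q$ be the transition kernel of $(X_t)$. The definition of $\tau$ gives the first
part of the next fact, and summing autocovariances gives the second.
\begin{itemize}
\item[(F2)] If $\bE_\pi f=0$ and $\|f\|\le B$, then $\|Q^tf\|\le2Be^{1-t/\tau}$. The mean
$\hat f$ of $f$ over a block satisfies $\bE^\circ\|\hat f\|^2\lesssim B^2\tau/p$.
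\end{itemize}

We next rewrite the update. Let $\hat A_j$ and $\hat z_j$ be the means of
$\phi(s)(\phi(s)-\phi(\hat s))^\top$ and $z$ over $\cB_j^1\cup\cB_j^2$. Let $\hat v_j^m$
be the mean of $\phi(s)$ over $\cB_j^m$. For $\Delta_j=\theta_j-\theta^*$,
Algorithm~\ref{a:local} reads
\begin{equation}\label{e:rec}
 \Delta_{j+1}=\Delta_j-\tfrac14\big(\hat A_j\Delta_j-\hat z_j+\omega_j\big),\qquad
 \omega_j=\tfrac12\sum_{m=1}^2(\hat v_j^m-v)(\hat r_j^{3-m}-r^*).
\end{equation}
Here $\|\hat A_j\|\le2$ and $\|\hat z_j\|,\|\omega_j\|\le4G$. The two blocks of an epoch
are independent under $\bP^\circ$. Thus $\bE^\circ\hat A_j=A$ and
$\bE^\circ\hat z_j=\bE^\circ\omega_j=0$, and (F2) gives, for any fixed $\Delta\in\bR^d$,
\begin{equation}\label{e:moments}
 \bE^\circ\|\hat z_j\|^2\lesssim\frac{G^2\tau}p,\qquad
 \bE^\circ\|\omega_j\|^2\lesssim\frac{G^2\tau^2}{p^2},\qquad
 \bE^\circ\|(\hat A_j-A)\Delta\|^2\lesssim\frac\tau p\|\Delta\|^2 .
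\end{equation}
Jensen's inequality, $\|\phi\|\le1$, and \eqref{e:dirichlet} also give
\begin{equation}\label{e:coco}
 \|A\Delta\|^2\le\bE^\circ\|\hat A_j\Delta\|^2\le2\Delta^\top A\Delta .
\end{equation}
Let $\cF_j$ be generated by the observations before epoch $j$, so that $\Delta_j$ is
$\cF_j$-measurable.

\begin{lemma}\label{l:iter}
We have $\bE\|\Delta_j\|^2\lesssim G^2/\lambda$ for $0\le j\le k$, and
$\bE\|\Delta_j\|^2\lesssim G^2\tau/(\lambda p)$ for $g\le j\le k$.
\end{lemma}

\begin{proof}
For fixed $\Delta$, \eqref{e:moments} and \eqref{e:coco} give
\begin{align*}
 \bE^\circ\big\|\Delta-\tfrac14(\hat A_j\Delta-\hat z_j+\omega_j)\big\|^2
 &\le\|\Delta\|^2-\tfrac12\Delta^\top A\Delta+\tfrac18\bE^\circ\|\hat A_j\Delta\|^2
   +\tfrac18\bE^\circ\|\hat z_j-\omega_j\|^2\\
 &\le(1-\lambda/4)\|\Delta\|^2+CG^2\tau/p .
\end{align*}
By (F1), replacing $\bE^\circ$ with $\bE[\,\cdot\mid\cF_j]$ adds at most
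$C\delta(\|\Delta\|^2+G^2)$. By \eqref{e:sizes}, $C\delta\le\min\{\lambda/8,\tau/p\}$. Hence
\[
 \bE\|\Delta_{j+1}\|^2\le(1-\lambda/8)\,\bE\|\Delta_j\|^2+CG^2\tau/p .
\]
Since $\|\Delta_0\|\le G$, we obtain
$\bE\|\Delta_j\|^2\le G^2e^{-\lambda j/8}+CG^2\tau/(\lambda p)$. Both claims follow from
\eqref{e:sizes}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:bias}]
For the target $r^*$, (F1) bounds the bias by $2\delta\Rx\le G\varepsilon_n$. For
$\theta^*$, \eqref{e:rec}, (F1), and Lemma~\ref{l:iter} give
\[
 \|\bE\Delta_{j+1}-(I-A/4)\bE\Delta_j\|\lesssim\delta(G+\bE\|\Delta_j\|)
 \lesssim\delta G\lambda^{-1/2}.
\]
By \eqref{e:coco}, $\|I-A/4\|^2\le1-3\lambda/8$, so $\|I-A/4\|\le1-\lambda/8$. For
$j\ge g$, it follows that
\[
 \|\bE\Delta_j\|\le Ge^{-\lambda g/8}+C\delta G\lambda^{-3/2}
 \le CGn^{3/4}\varepsilon_n^2\le G\varepsilon_n .
\]
Averaging over $g\le j<k$ gives the claim.
\end{proof}

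\begin{lemma}\label{l:expand}
Let $U$ be the mean of $\psi$ over the $2p$ blocks of epochs $g,\dots,k-1$. Then
$W=Y-x^*-U$ satisfies $\bE\|W\|^2\lesssim D^2n^{-3/2}$.
\end{lemma}

\begin{proof}
For the target $r^*$, $W=0$. For $\theta^*$, put $M_j=\omega_j+(\hat A_j-A)\Delta_j$.
Then \eqref{e:rec} becomes $A\Delta_j=\hat z_j+4(\Delta_j-\Delta_{j+1})-M_j$. Averaging
over $g\le j<k$ gives
\[
 AW=\frac4p(\Delta_g-\Delta_k)-\frac1p\sum_{j=g}^{k-1}M_j .
\]
By Lemma~\ref{l:iter}, the first term has second moment at most
$CG^2\tau/(\lambda p^3)$. For $j\ge g$, (F1), \eqref{e:moments}, and
Lemma~\ref{l:iter} give
\[
 \bE\big\|\bE[M_j\mid\cF_j]\big\|^2\lesssim\frac{\delta^2G^2}\lambda,\qquad
 \bE\|M_j\|^2\lesssim\frac{G^2\tau^2}{p^2}+\frac\tau p\bE\|\Delta_j\|^2
 +\frac{\delta G^2}\lambda\lesssim\frac{G^2\tau^2}{\lambda p^2}.
\]
The variables $M_j-\bE[M_j\mid\cF_j]$ are martingale differences. The second term
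thus has second moment at most $CG^2\tau^2/(\lambda p^3)+C\delta^2G^2/\lambda$.
Multiplying by $\|A^{-1}\|^2\le\lambda^{-2}$ gives
$\bE\|W\|^2\lesssim G^2\tau^2/(\lambda p)^3\lesssim D^2n^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:mse}]
For the stationary chain and $t\in\mathbb Z$, let
$\Gamma_t=\bE\langle\Pi\psi(X_0),\Pi\psi(X_{|t|})\rangle$. Then
$\sum_t\Gamma_t=\Tr(\Pi\Sigma)$, and (F2) gives
$\sum_t|t||\Gamma_t|\lesssim\tau^2G^2/\lambda^2\lesssim D^2$. Under $\bP^\circ$, $U$ is
the average of $2p$ independent centered block means. Therefore
\[
 \bE^\circ\|\Pi U\|^2=\frac1{2p^2}\sum_t\Big[1-\frac{|t|}p\Big]_+\Gamma_t
 \le\frac{\Tr(\Pi\Sigma)}{2p^2}+\frac{CD^2}{p^3}.
\]
By (F1), passing from $\bE^\circ$ to $\bE$ adds at most
$Cp\delta D^2\lesssim D^2n^{-3/2}$. The claim follows from \eqref{e:sizes},
Lemma~\ref{l:expand}, and Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:median}]
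For large $C_1$, Lemma~\ref{l:expand} and Markov's inequality give
$\bP(\|W\|>\eta/2)\le0.01$. Also $2p\delta\le0.01$. By (F1), it remains to show that
$\bP^\circ(\langle w,U\rangle>\eta/2)\le0.53$.

Let $f=\langle w,\psi\rangle$. Let $\xi$ be the mean of $f$ over a stationary block
$X_0,\dots,X_{p-1}$, and put $\varsigma^2=\bE^\circ\xi^2$. Under $\bP^\circ$,
$\langle w,U\rangle$ is the average of $2p$ independent copies of the centered
variable $\xi$. If $\varsigma^2\le p\eta^2/4$, Chebyshev's inequality bounds the
probability by $2\varsigma^2/(p\eta^2)\le1/2$. We may therefore assume that
\begin{equation}\label{e:nondeg}
 \varsigma^2>p\eta^2/4\ge c\,C_1D^2p^{-2}\ln n .
\end{equation}
Let $F=\sum_{t\ge0}Q^tf$. By (F2), $|F|\lesssim\tau G/\lambda\lesssim D$. Since $f=F-QF$,
\[
 p\,\xi=F(X_0)-QF(X_{p-1})+\sum_{t=1}^{p-1}\big[F(X_t)-QF(X_{t-1})\big].
\]
The sum is a martingale with increments bounded by $CD$. The Azuma--Hoeffding
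inequality gives $\bP^\circ\big(|\xi|>CD\sqrt{(\ln n)/p}\big)\le n^{-2}$. As
$|\xi|\lesssim D$ always,
\[
 \bE^\circ|\xi|^3\lesssim D\sqrt{(\ln n)/p}\ \varsigma^2+D^3n^{-2}.
\]
The Berry--Esseen theorem for IID sums and \eqref{e:nondeg} now give
\[
 \bP^\circ(\langle w,U\rangle>0)-\frac12
 \le\frac{\bE^\circ|\xi|^3}{\varsigma^3\sqrt{2p}}
 \lesssim\frac{D\sqrt{\ln n}}{p\,\varsigma}+\frac{D^3}{n^2\varsigma^3}
 \lesssim C_1^{-1/2}+C_1^{-3/2}.
\]
The implied constants do not depend on $C_1$. So the left side is at most $0.03$
when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:tilt}]
The policy is deterministic, so an observation is a pair $(s,\hat s)$. Write
$P=\cP^\mu$. Since $\bE_\pi\psi=0$, the Poisson equation
$F(s)-PF(s)=\sum_{\hat s}P(s,\hat s)\psi(s,\hat s)$ has a solution $F$. Put
\[
 \chi(s,\hat s)=\psi(s,\hat s)+F(\hat s)-F(s),\qquad
 \chi_m=\langle w_m,\chi\rangle/\gamma_m,\qquad
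 \chi_\vartheta=\sum_m\vartheta_m\chi_m .
\]
Then $\sum_{\hat s}P(s,\hat s)\chi(s,\hat s)=0$ for every $s$. Along a trajectory, the
partial sums of $\chi$ form a martingale and differ from those of $\psi$ by a bounded
amount. Hence $\Sigma=\bE_\pi[\chi\chi^\top]$. It follows that the $\chi_m$ are
orthonormal under $\pi$ and that $\bE_\pi[\chi_m\chi]=\gamma_mw_m$. Define $\cM_\vartheta$
by changing the transitions under the actions of $\mu$ to
\[
 P_\vartheta(s,\hat s)=P(s,\hat s)\big[1+T^{-1/2}\chi_\vartheta(s,\hat s)\big].
\]
For large $T$, this is a transition matrix with the same support as $P$, and (a) holds.

Use the subscript $\vartheta$ for the quantities of $\cM_\vartheta$. The stationary law
is a smooth function of an irreducible transition matrix. So $d_\vartheta^\mu$,
$A_\vartheta$, $v_\vartheta$, and $r_\vartheta^*$ are within $O(T^{-1/2})$ of their values
at $\vartheta=0$. With $z$ and $\psi$ still referring to $\cM$, the definitions give
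\[
 r_\vartheta^*-r^*=\bE_{\pi_\vartheta}[\cR-r^*],\qquad
 A_\vartheta(\theta_\vartheta^*-\theta^*)
 =\bE_{\pi_\vartheta}z-(v_\vartheta-v)(r_\vartheta^*-r^*).
\]
As $\bE_{\pi_\vartheta}z=O(T^{-1/2})$, both targets satisfy
$x_\vartheta^*-x^*=\bE_{\pi_\vartheta}\psi+O(1/T)$. The two marginals of $\pi_\vartheta$
agree, so $\bE_{\pi_\vartheta}\psi=\bE_{\pi_\vartheta}\chi$. Part (b) now follows from
\[
 \sqrt T\,\bE_{\pi_\vartheta}\chi
 =\sum_{s,\hat s}d_\vartheta^\mu(s)P(s,\hat s)\chi_\vartheta(s,\hat s)\chi(s,\hat s)
 =\sum_m\vartheta_m\gamma_mw_m+o(1).
\]

For (c), the score for $\vartheta_m$ is a sum of martingale differences under
$\bP_\vartheta$. The Fisher information therefore equals
\[
 \frac1T\sum_{t<T}\bE_\vartheta
 \frac{\chi_m(X_t)^2}{(1+T^{-1/2}\chi_\vartheta(X_t))^2}.
\]
By the chain rule, and since the chi-squared divergence dominates the KL divergence,
\[
 \mathrm{KL}(\bP_\vartheta\|\bP_0)\le\frac1T\sum_{t<T}
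 \bE_\vartheta\sum_{\hat s}P(s_t,\hat s)\chi_\vartheta(s_t,\hat s)^2 .
\]
Because $P_\vartheta\to P$ uniformly, the mixing times stay bounded and
$\pi_\vartheta\to\pi$. The two time averages thus converge uniformly to
$\bE_\pi\chi_m^2=1$ and $\bE_\pi\chi_\vartheta^2=\|\vartheta\|^2$, respectively.
\end{proof}

\section{Conclusions}\label{s:concl}

Federated average-reward TD learning needs neither repeated communication nor a
permanent heterogeneity error. One round, with no tuning, gives every agent the
rate $1/(NT)+\min\{h_i^2,\ln(eN)/T\}$ from Markovian data, and this rate cannot be
improved when the heterogeneity is unknown. Our algorithms take the horizon $T$ as
an input, and their guarantees start after a polynomial number of samples. We have
not optimized the absolute constants or tested the methods numerically. The lower
bounds are asymptotic in $T$ and concern deterministic policies under Markovian
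sampling. Extending them to randomized policies, and finding the largest $N$ for
which one round can give a linear speedup, remain open.

\end{document}
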